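\documentclass[11pt]{article}
\usepackage{times,geometry,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dis}{\mathrm{dis}}
\newcommand{\corr}{\mathrm{corr}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Lap}{\mathrm{Lap}}
\newcommand{\Enc}{\mathrm{Enc}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\sat}{\mathrm{sat}}
\newcommand{\LR}{\mathrm{LR}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\md}{\mathrm{mid}}
\newcommand{\hi}{\mathrm{hi}}
\DeclareMathOperator{\re}{Re}

\title{Correlation Clustering without a Curator:\\ Privacy and Communication under Unlimited Interaction}
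\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A trusted curator can privately find a correlation clustering within additive error $O(n\log n/\epsilon)$ of the optimum, and can release the optimal cost with error $O(1/\epsilon)$. We show that in the local model the error of both tasks is $\Theta(n^{3/2}/\epsilon)$, even with unlimited interaction and computation. We also prove lower bounds of $\Omega(\sqrt{mn/\epsilon})$ for graphs of total weight $m$, and $\Omega(n\sqrt{\Delta})$ for clustering unweighted complete graphs of maximum positive degree $\Delta$.

All of these follow from one information lower bound, which also applies without privacy. Approximating the correlation clustering cost or the Max-Cut value within a factor $1\pm\gamma$ takes $\Omega(n\gamma^{-2}\log(\gamma^2n))$ bits of communication among a constant number of players, in any number of rounds. For Max-Cut, exchanging cut sparsifiers is therefore optimal up to a constant factor for all small $\gamma\ge n^{-0.49}$.
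\end{abstract}

\section{Introduction}

The input to correlation clustering \cite{bbc04} is a graph with signed weights, where a positive weight marks two nodes as similar and a negative weight marks them as dissimilar. A partition of the nodes pays for the positive edges that it cuts and for the negative edges that it leaves uncut. The goal is a partition whose cost is close to the minimum, $\OPT$.

When the edges are relationships between people, one wants to solve this problem under differential privacy (DP) \cite{dmns06}. Bun, Eli\'a\v{s} and Kulkarni \cite{bek21} began this study. Their benchmark was the exponential mechanism \cite{mt07}, whose cost is $\OPT+O(n\log n/\epsilon)$. Liu \cite{liu22} gave efficient approximation algorithms with additive error $\tilde O(\sqrt{mn/\epsilon})$ on graphs of total weight $m$, and $\tilde O(n\sqrt\Delta/\epsilon)$ on complete graphs of maximum positive degree $\Delta$. Later work reached additive error $\tilde O(n)$ on complete graphs, first with a large constant ratio \cite{cfl22} and recently with ratio $1.387$ \cite{ekk26}. The error of the exponential mechanism is now known to be optimal \cite{fz27}.

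These results assume a curator who sees the whole graph. In a social network it is often more realistic that each person knows only their own edges. This is the \emph{local} model. There one can add noise to every weight and cluster the noisy graph, and the key lemma of \cite{liu22} bounds the resulting error by $O(n^{3/2}/\epsilon)$. This looks wasteful, since it estimates the cost of every clustering in order to find a single good one. An interactive protocol could instead spend its privacy budget on the promising candidates. We ask whether interaction can recover the accuracy of the exponential mechanism.

\subsection{Our Contributions}

Interaction cannot even improve on the noisy graph. In the statements below, the number of rounds and the running time are unrestricted.

\begin{theorem}[Informal]\label{inf:general}
Suppose a locally $(\epsilon,\delta)$-DP protocol finds a clustering of cost $(1+\gamma)\OPT+\alpha$ on graphs of total weight $m$, or merely estimates $\OPT$ to this accuracy. If $\gamma$ is below a small constant, then
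\[
\alpha=\Omega\Big(\min\Big\{\frac{n^{3/2}}{\epsilon},\ \sqrt{\frac{mn}{\epsilon}},\ \frac{n}{\gamma\epsilon}\Big\}\Big).
\]
In particular, the optimal purely additive error on general graphs is $\Theta(n^{3/2}/\epsilon)$.
\end{theorem}

Since $\OPT$ has constant sensitivity, a curator can release it with error $O(1/\epsilon)$. So for this one number the two models differ by a factor $n^{3/2}$. The difficulty persists without weights.

\begin{theorem}[Informal]\label{inf:complete}
For small constants $\epsilon$ and $\delta$, every locally $(\epsilon,\delta)$-DP protocol has expected cost $\OPT+\Omega(n\sqrt\Delta)$ on some unweighted complete graph of maximum positive degree at most $\Delta$. With no degree bound, the optimal additive error is $\Theta(n^{3/2})$.
\end{theorem}

The proofs use privacy only to bound the information that a protocol reveals. They therefore also give a communication lower bound.

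\begin{theorem}[Informal]\label{inf:comm}
Let the edges of a graph with integer weights be divided among a sufficiently large constant number of players. For $n^{-1/2}\ll\gamma\ll1$, approximating the correlation clustering cost or the Max-Cut value within a factor $1\pm\gamma$ requires
\[
\Omega\Big(\frac{n}{\gamma^2}\log(\gamma^2n)\Big)
\]
bits of communication. The same bound holds for the product of passes and space of a streaming algorithm.
\end{theorem}

For Max-Cut with polynomially bounded weights, each player can send a cut sparsifier of its edges \cite{bss12} in $O(n\gamma^{-2}\log n)$ bits. So Theorem~\ref{inf:comm} is tight for $\gamma\ge n^{-0.49}$, including the logarithm.

Our theorems concern ratios close to $1$. They do not rule out smaller local error at the ratios $O(1)$ and $O(\log n)$ allowed in \cite{liu22}. Among the privacy bounds, we give a matching local protocol only for the $n^{3/2}$ terms.

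\subsection{Our Techniques}

Each of $K=O(1)$ players holds a sparse random $N\times N$ sign matrix with about $d$ nonzero entries per row. In the planted case, every sign is biased by $\beta/\sqrt d$ towards a common hidden matrix $xy^\top$, where $\beta$ is a small constant. If $(x,y)$ were uniform, the bias would be undetectable even with all the data. We instead draw $(x,y)$ from a public code of very low rate. A curator can then detect the bias by trying all codewords. The code is enforced by public edges, so the bias moves the optimal cost by $\Omega(N\sqrt d)$.

We also choose the code so that any $40\beta^2N$ of its coordinates are uniform. The main step shows that a protocol revealing little information cannot tell such a code from the uniform distribution. Given the transcript, the likelihood of $(x,y)$ is a product of $K$ factors, one per player. Each factor is close to a polynomial of degree $O(\beta^2N)$, so the code fools each factor separately. The product may have $K$ times that degree, and this is what a curator exploits.

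Our key lemma shows that if a player has revealed only a small fraction of its input, then the effective degree of its factor drops to $O(K^4\beta^4N)$. For small $\beta$ the code now fools the whole product. To prove the lemma, we let the bias be a complex number and bound the factor on a large circle. This works because two independent samples from the player's posterior have nearly disjoint supports.

The public edges have weight of order $\sqrt d$, which is not allowed in an unweighted graph. We replace them by many light edges, using a random embedding of $\ell_2$ into $\ell_1$. We then round the weights to signs and control the rounding error with the lemma of \cite{liu22}.

\subsection{More Related Work}

Local edge privacy was formalized in \cite{dlr22}. The role of interaction has been studied for subgraph counts \cite{elrs23,cp26}. In the central model, bounds of the shape of Theorem~\ref{inf:general} are known for releasing \emph{all} cuts \cite{ekkl20,ekk26}. Those arguments cannot apply to a single optimal value, which is easy for a curator. The use of privacy to bound information cost is due to McGregor et al.\ \cite{mmp10}.

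The closest result to Theorem~\ref{inf:comm} is by Liu, Nguyen, Singer and Woodruff \cite{lnsw26}, who prove the same bound for single-pass algorithms that output a cut. The published multi-pass bounds for approximate Max-Cut that we know of, such as \cite{aksy20,fmw25}, do not exceed $n$. Lower bounds for adjacency queries appear in \cite{ghp26}.

Several ingredients have a history. Bounding the Fourier levels of a posterior is standard in communication complexity \cite{gkk07,kk19,fmw25}, and communication bounds for planted problems appear in \cite{bgm16,ds18}. Our final second moment is a low-degree likelihood ratio computation as in \cite{hs17}. Holmgren and Wein \cite{hw21} used codes to hide a signal from low-degree tests. The embedding of $\ell_2$ into $\ell_1$ is classical \cite{flm77}.

\subsection{Outline}

Section~\ref{sec:prel} fixes the models. Section~\ref{sec:planted} proves the information lower bound. Section~\ref{sec:general} applies it to general graphs, and Section~\ref{sec:unweighted} to unweighted complete graphs.

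\section{Preliminaries}\label{sec:prel}

\begin{definition}[Correlation clustering]
A signed graph $G$ assigns a real weight $w_{uv}$ to each pair of distinct nodes. Its total weight is $\|G\|_1=\sum_{u<v}|w_{uv}|$. For a partition $\C$, let $\corr(\C,G)$ be the sum of the weights inside clusters minus the sum of the weights between clusters. The cost of $\C$ is
\begin{equation}\label{eq:dis}
\dis(\C,G)=\tfrac12\big(\|G\|_1-\corr(\C,G)\big).
\end{equation}
Write $\OPT(G)=\min_\C\dis(\C,G)$ and $\corr(G)=\max_\C\corr(\C,G)$. The graph is \emph{unweighted complete} if all weights are $\pm1$.
\end{definition}

\begin{definition}[Differential privacy]
Two distributions $P,P'$ are $(\epsilon,\delta)$-\emph{close} if $P(E)\le e^\epsilon P'(E)+\delta$ and $P'(E)\le e^\epsilon P(E)+\delta$ for all events $E$. Graphs $G,G'$ are \emph{neighboring} if $\|G-G'\|_1\le2$. A randomized map is $(\epsilon,\delta)$-DP if its outputs on neighboring graphs are $(\epsilon,\delta)$-close.
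\end{definition}

\begin{definition}[Protocols]
In a protocol, players write finitely many messages on a public board. The board determines who speaks next. A message may depend on the board and on the speaker's input and private coins. The transcript $\Pi$ consists of the public coins and all messages, and it determines the output. In a \emph{local} protocol, the players are the nodes, and each holds the weights of the pairs containing it. Such a protocol is $(\epsilon,\delta)$-DP if $G\mapsto\Pi$ is.
\end{definition}

This includes the model of \cite{dlr22}, since only the transcript as a whole must be private.

\begin{definition}[Error]
A protocol may output a clustering $\C$ or a number $v$. Its \emph{error} is $\dis(\C,G)-\OPT(G)$ or $|v-\OPT(G)|$, respectively. It is $(\gamma,\alpha)$-\emph{accurate} on $G$ if its error is at most $\gamma\OPT(G)+\alpha$ with probability at least $2/3$. We use the same terms for Max-Cut with nonnegative weights, where the error of a cut is the amount by which it falls short of the maximum.
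\end{definition}

For a sign vector $\omega$, let $Q_G(\omega)=\sum_{u<v}w_{uv}\omega_u\omega_v$. The next lemma is the random bipartition argument of \cite{liu22}.

\begin{lemma}\label{lem:liu}
Every clustering satisfies $|\corr(\C,G)|\le3\max_\omega|Q_G(\omega)|$. Suppose the weights are independent with mean zero, and are either bounded by $b$ or distributed as $\Lap(b)$. Then this bound is $O(bn^{3/2})$ with probability at least $1-e^{-n}$.
\end{lemma}

\begin{proof}
Give each cluster an independent uniform sign. Then $\corr(\C,G)=2\E Q_G(\omega)-Q_G(\mathbf 1)$. The second claim follows from Bernstein's inequality and a union bound over $2^n$ sign vectors.
\end{proof}

A distribution on sign vectors is \emph{$k$-wise uniform} if any $k$ coordinates are uniform. Polynomials of degree at most $k$ then have the same mean as under the uniform distribution. We measure information in nats and write $\|W\|$ for the operator norm. Appendix~\ref{sec:more} states the standard facts that we use.

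\section{Planted Matrices}\label{sec:planted}

Let $K$ be a large constant, let $d$ and $N\ge2d$ be integers, and set
\[
\beta=K^{-4},\qquad p=d/N,\qquad\theta=\beta/\sqrt d .
\]
In this section, constants in $O(\cdot)$ do not depend on $K$. Throughout the paper, $o(1)$ refers to $d\to\infty$ with $K$ fixed, uniformly in $N$.

Let $\tilde W\in\{0,\pm1\}^{N\times N}$ have independent entries, equal to $1$ and to $-1$ with probability $p/2$ each. Form $W$ by keeping a nonzero entry only if it is among the first $2d$ nonzero entries of both its row and its column in $\tilde W$. Changing one entry of $\tilde W$ changes at most three entries of $W$. Let $\nu_0$ be the law of $W$, and let $F$ be its set of nonzero positions. Always $|F|\le2dN$, and given $F$ the signs are uniform.

\begin{lemma}\label{lem:typical}
There is an absolute constant $C_0$ such that $\|W\|\le C_0\sqrt d$ and $|F|\ge0.9dN$ with probability $1-o(1)$.
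\end{lemma}

The proof is in Appendix~\ref{sec:omitted}. Now let $\mu$ be a distribution on $\xi=(x,y)\in\{\pm1\}^N\times\{\pm1\}^N$. Player $i\in[K]$ receives a matrix $W_i$ with support $F_i$, drawn in one of two ways.
\begin{itemize}
\item Under $\PP_0$, the matrices are independent samples of $\nu_0$.
\item Under $\PP_1$, we draw the supports as under $\PP_0$, and independently draw one $\xi\sim\mu$. For $(a,b)\in F_i$, the entry $(W_i)_{ab}$ is $x_ay_b$ with probability $(1+\theta)/2$ and $-x_ay_b$ otherwise, independently.
\end{itemize}
The \emph{information cost} of a protocol is $I(W_1,\dots,W_K;\Pi)$ under $\PP_0$.

\begin{theorem}\label{thm:planted}
For every sufficiently large $K$ there are $c_0,p_0,d_0>0$ with the following property. Let $d_0\le d\le p_0N$, and let $\mu$ be $\lfloor40\beta^2N\rfloor$-wise uniform. If a protocol has information cost at most $c_0dN\ln(1/p)$, then the laws of its transcript under $\PP_0$ and $\PP_1$ have total variation distance at most $1/5$.
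\end{theorem}

\subsection{A Level Inequality}

Given $\xi$, the density of a planted matrix with respect to $\nu_0$ is
\[
L(\xi,W)=\prod_{a,b}(1+\theta W_{ab}x_ay_b)=\sum_{j\ge0}L_j(\xi,W),\qquad
L_j(\xi,W)=\theta^j\sum_{\substack{S\subseteq F\\|S|=j}}\ \prod_{(a,b)\in S}W_{ab}x_ay_b .
\]
Each $L_j$ has degree at most $2j$ in $\xi$. We will show that averaging over a large set of matrices makes these terms decay geometrically. We start with a bound on a complex partition function.

\begin{lemma}\label{lem:complex}
Let $J$ be a complex $N\times N$ matrix with $\|J\|\le\kappa$. For uniform $x,y\in\{\pm1\}^N$,
\[
\big|\E\,e^{x^\top Jy}\big|\le\exp\Big(\tfrac12\re\sum_{a,b}J_{ab}^2+O(\kappa^4N)\Big).
\]
\end{lemma}

\begin{proof}
For $h=u+\mathrm iv$ we have $|\cosh h|^2=\cosh^2u-\sin^2v$. Hence
\[
\ln|\cosh h|\le\phi(h):=\frac{u^2}2-\frac{\sin^2v}{2\cosh^2u}.
\]
As a function on $\mathbb R^2$, $\phi$ has a bounded Hessian and $\nabla\phi(0)=0$. The inequalities $v^2\ge\sin^2v\ge v^2-v^4/3$ and $\cosh^{-2}u\ge1-u^2$ give $\phi(h)\le\frac12\re h^2+|h|^4$.

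Put $h_b=\sum_aJ_{ab}x_a$ and $\Psi(x)=\sum_b\phi(h_b)$. Averaging over $y$ first gives $|\E e^{x^\top Jy}|\le\E e^{\Psi(x)}$. We have $\E h_b^2=\sum_aJ_{ab}^2$ and $\E|h_b|^4\le3(\sum_a|J_{ab}|^2)^2\le3\kappa^4$. Therefore
\[
\E\Psi\le\tfrac12\re\sum_{a,b}J_{ab}^2+3\kappa^4N .
\]
On $\mathbb R^N$, the Hessian of $\Psi$ has norm $O(\kappa^2)$ and $\nabla\Psi(0)=0$. So $\|\nabla\Psi(x)\|_2^2=O(\kappa^4N)$ on the cube. Flipping $x_a$ changes $\Psi$ by at most $2|\partial_a\Psi(x)|+O(\kappa^2)$, and the squares of these changes sum to $O(\kappa^4N)$. Fact~\ref{fact:herbst} now gives $\E e^\Psi\le\exp(\E\Psi+O(\kappa^4N))$.
\end{proof}

Set $t=\frac14\beta^2dN\ln(1/p)$. From now on $p$ is small and $d$ is large in terms of $K$.

\begin{lemma}[Level inequality]\label{lem:level}
There is a number $s=O(K^4\beta^4N)$, $s\ge 0$, with the following property. Let $\nu$ be a measure of total mass at most $1$, supported on matrices with $\|W\|\le C_0\sqrt d$, such that $\nu\le e^t\nu_0$. Let $f_j(\xi)=\int L_j(\xi,W)\,d\nu(W)$. Then, for uniform $\xi$,
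\[
\|f_j\|_2\le(4K)^{-j}e^s\qquad\text{for all }j\ge0 .
\]
\end{lemma}

\begin{proof}
Fix a complex number $z$ with $|z|=4K$, and let $\tau=\operatorname{artanh}(z\theta)$. Then $|\tau|\le8K\beta/\sqrt d$. Since $1\pm z\theta=e^{\pm\tau}/\cosh\tau$,
\[
L^z(\xi,W):=\sum_jz^jL_j(\xi,W)=e^{\tau x^\top Wy}(\cosh\tau)^{-|F|}.
\]
Take $W,W'$ in the support of $\nu$, with nonzero positions $F,F'$. The matrix $J=\tau W+\bar\tau W'$ has norm $O(K\beta)$, and
\[
\tfrac12\re\sum_{a,b}J_{ab}^2\le\tfrac12(|F|+|F'|)\re\tau^2+|\tau|^2|F\cap F'| .
\]
Also $\ln|\cosh\tau|=\frac12\re\tau^2+O(|\tau|^4)$. When we apply Lemma~\ref{lem:complex}, the terms in $\re\tau^2$ cancel, and we get
\begin{equation}\label{eq:pair}
\big|\E_\xi L^z(\xi,W)\overline{L^z(\xi,W')}\big|\le\exp\big(|\tau|^2|F\cap F'|+O(K^4\beta^4N)\big).
\end{equation}

Call the pair \emph{bad} if $|F\cap F'|\ge\beta^2dN$. For fixed $W$ and $W'\sim\nu_0$, the overlap is dominated by a binomial variable of mean $2dNp$. By the Chernoff bound, the pair is bad with probability at most
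\[
(2ep/\beta^2)^{\beta^2dN}\le p^{\beta^2dN/2}=e^{-2t}.
\]
So the bad pairs have mass at most $e^{-t}$ under $\nu\otimes\nu$. Every pair has $|\tau|^2|F\cap F'|\le128K^2\beta^2N\le t$. A pair that is not bad has $|\tau|^2|F\cap F'|\le64K^2\beta^4N$. Integrating \eqref{eq:pair} therefore gives $\|\sum_jz^jf_j\|_2^2\le e^{2s}$ with $s=O(K^4\beta^4N)$. Averaging over the circle $|z|=4K$ yields $\sum_j(4K)^{2j}\|f_j\|_2^2\le e^{2s}$.
\end{proof}

\subsection{Information Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:planted}]
Write $\E_0$ for expectation under $\PP_0$, and let $\nu_i$ be the law of $W_i$ given $\Pi$ under $\PP_0$. Let $\chi_i$ indicate that $\|W_i\|\le C_0\sqrt d$ and $\nu_i(W_i)\le e^t\nu_0(W_i)$, and put $\chi=\prod_i\chi_i$. The variable $\ln(\nu_i(W_i)/\nu_0(W_i))$ has mean $I(W_i;\Pi)$, and its negative part has mean at most $1$. By Markov's inequality and Lemma~\ref{lem:typical}, for small enough $c_0$,
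\begin{equation}\label{eq:chi}
\PP_0[\chi=0]\le K\,\frac{c_0dN\ln(1/p)+1}{t}+o(1)\le\frac1{10}.
\end{equation}

Let $\LR(\Pi)$ be the density of the transcript under $\PP_1$ with respect to $\PP_0$. Under $\PP_0$ the inputs are independent given $\Pi$ (Fact~\ref{fact:rect}). Hence
\[
\LR=\E_{\xi\sim\mu}\prod_i\E_0[L(\xi,W_i)\mid\Pi]\ \ge\ \E_\mu\prod_i\ell_i,
\qquad \ell_i(\xi):=\E_0[\chi_iL(\xi,W_i)\mid\Pi]\ge0 .
\]
Let $D=\lceil8\beta^2N/K\rceil$. Split $\ell_i=\ell_i^\lo+\ell_i^\md+\ell_i^\hi$ by collecting the terms $L_j$ with $j\le D$, with $D<j\le KD$, and with $j>KD$.

\medskip\noindent\textbf{Step 1: each factor is close to its low part.}
Lemma~\ref{lem:level} applies to $\nu_i$ restricted to $\{\chi_i=1\}$. The polynomials $(\ell_i^\lo)^{2K}$ and $(\ell_i^\md)^2$ have degree at most $4KD\le40\beta^2N$, so their means under $\mu$ equal their uniform means. Using hypercontractivity (Fact~\ref{fact:hyper}) for the first one, we get for every transcript
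\begin{equation}\label{eq:lo}
\|\ell_i^\lo\|_{L^{2K}(\mu)}\le\sum_{j}(2K)^j(4K)^{-j}e^s\le2e^s,
\qquad\|\ell_i^\md\|_{L^2(\mu)}\le e^{s-D}.
\end{equation}
For fixed $\xi$, the $L_j$ are orthogonal in $L^2(\nu_0)$, and
\[
\E_0L_j^2\le\theta^{2j}p^j\binom{N^2}{j}\le(e\beta^2N/j)^j .
\]
This is at most $e^{-j}$ when $j>KD\ge8\beta^2N$. By Jensen's inequality, $\E_0\|\ell_i^\hi\|_{L^2(\mu)}^2\le e^{-KD}$. Together with \eqref{eq:lo}, this gives
\begin{equation}\label{eq:rest}
\E_0\|\ell_i-\ell_i^\lo\|_{L^2(\mu)}\le2e^{s-D}.
\end{equation}

\medskip\noindent\textbf{Step 2: replacing the product.}
Let $B(\xi)=\max_i|\ell_i^\lo(\xi)|$. The number $\min\{\ell_i,B\}$ lies in $[0,B]$ and is at least as close to $\ell_i^\lo$ as $\ell_i$ is. Changing one factor at a time, we get
\[
\prod_i\ell_i\ \ge\ \prod_i\min\{\ell_i,B\}\ \ge\ \prod_i\ell_i^\lo-B^{K-1}\sum_i|\ell_i-\ell_i^\lo| .
\]
By \eqref{eq:lo}, $\|B^{K-1}\|_{L^2(\mu)}\le\|B\|_{L^{2K}(\mu)}^{K-1}\le(3e^s)^{K-1}$. Cauchy--Schwarz and \eqref{eq:rest} now give
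\begin{equation}\label{eq:LR}
\LR\ge\E_\mu\prod_i\ell_i^\lo-\mathcal E,\qquad\text{where }\mathcal E\ge0\text{ and }\E_0\mathcal E\le K3^Ke^{Ks-D}.
\end{equation}
Here $Ks=O(K^{-11}N)$ while $D\ge8K^{-9}N$. So $\E_0\mathcal E=o(1)$ once $K$ is large.

\medskip\noindent\textbf{Step 3: the low parts do not see the code.}
The product $\prod_i\ell_i^\lo$ has degree at most $2KD$, so we may replace $\mu$ by the uniform distribution. Using conditional independence again,
\[
\E_\mu\prod_i\ell_i^\lo=\E_0[\chi\Lambda\mid\Pi],\qquad
\Lambda:=\E_{\xi\text{ uniform}}\prod_i\sum_{j\le D}L_j(\xi,W_i).
\]
Call a tuple $(S_1,\dots,S_K)$ of sets of positions \emph{even} if every row and every column occurs an even number of times in total. Then $\Lambda$ is the sum of $\prod_i\prod_{e\in S_i}\theta(W_i)_e$ over the even tuples with $|S_i|\le D$. These terms are orthogonal under $\PP_0$, and the empty tuple contributes $1$. With $X=\sum_ax_a$ and $Y=\sum_by_b$ for uniform $\xi$,
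\begin{align*}
1+\E_0(\Lambda-1)^2&\le\sum_{\text{even tuples}}(p\theta^2)^{\sum_i|S_i|}
=\E\prod_{a,b}(1+p\theta^2x_ay_b)^K\\
&\le\E\,e^{K\beta^2XY/N}\le\E\,e^{K^2\beta^4X^2/(2N)}\le(1-K^2\beta^4)^{-1/2}.
\end{align*}
The last two inequalities hold because the even moments of $X$ and $Y$ are at most those of a centered Gaussian of variance $N$. Hence $\E_0|\Lambda-1|\le K^{-7}$.

By \eqref{eq:chi} and \eqref{eq:LR}, the total variation distance is
\[
\E_0(1-\LR)_+\le\PP_0[\chi=0]+\E_0|\Lambda-1|+\E_0\mathcal E\le\tfrac1{10}+K^{-7}+o(1)\le\tfrac15 .\qedhere
\]
\end{proof}

\subsection{From Privacy to Information}

Call a protocol \emph{quiet} if its information cost is at most $\frac12c_0dN\ln(1/p)$.

\begin{lemma}\label{lem:quiet}
Let $\delta_0=c_0/(16K)$. Suppose that changing any one entry of any $\tilde W_i$ from $0$ to $\pm1$ gives a $(3,\delta_0)$-close transcript. If $p_0$ is small enough, then the protocol is quiet.
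\end{lemma}

\begin{proof}
The $KN^2$ entries of $\tilde W_1,\dots,\tilde W_K$ are independent. So the information cost is at most the sum over entries $Z$ of $I(Z;\Pi\mid\text{all other entries})$.

Fix the other entries. Let $P_0,P_+,P_-$ be the laws of $\Pi$ for the three values of $Z$, and let $\bar P=(1-p)P_0+\frac p2(P_++P_-)$. Then $\KL(P_0\|\bar P)\le-\ln(1-p)\le2p$.

Let $E$ be the event that the density of $P_+$ exceeds $2e^3$ times that of $P_0$. Closeness gives $P_+(E)\le P_+(E)/2+\delta_0$, so $P_+(E)\le2\delta_0$. The ratio $dP_+/d\bar P$ is at most $4e^3$ outside $E$ and at most $2/p$ everywhere. Hence $\KL(P_+\|\bar P)\le5+4\delta_0\ln(1/p)$, and the same holds for $P_-$.

Each entry thus contributes at most $p(7+4\delta_0\ln(1/p))$. The total is at most $7KdN+\frac14c_0dN\ln(1/p)$, which suffices when $\ln(1/p_0)\ge28K/c_0$.
\end{proof}

\section{General Graph}\label{sec:general}

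We now encode the planted problem as a graph. We need a distribution $\mu$ that has small support and is described by sparse constraints. The following is a standard expander construction, proved in Appendix~\ref{sec:omitted}.

\begin{lemma}\label{lem:code}
For all sufficiently large $K$, and $N$ large in terms of $K$, there is a map $\Enc:\{\pm1\}^r\to\{\pm1\}^{2N}$ with $r\le N/(200K^7)$ and the following properties. Each output is a product of $19$ inputs, with repetition allowed. Each input is used $O_K(1)$ times. For uniform $\eta$, the vector $\Enc(\eta)$ is $\lfloor40\beta^2N\rfloor$-wise uniform.
\end{lemma}

Let $\mu$ be the law of $\Enc(\eta)$. Fix $K,c_0,p_0$ so that Theorem~\ref{thm:planted} and Lemmas~\ref{lem:quiet} and~\ref{lem:code} hold. From here on, constants may depend on these, and we increase $d_0$ when needed.

Introduce sign variables for the seed $\eta$, and a copy $\xi^i=(x^i,y^i)$ of $\xi$ for each player. There are $2KN$ constraints $\xi^i_j=\Enc(\eta)_j$, each of the form $v_1\cdots v_{20}=1$. Give each constraint ten auxiliary sign variables $a_1,\dots,a_{10}$. For an assignment $\omega$ to all these $O(N)$ variables, define
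\[
\pen(\omega)=\frac14\sum_{\text{constraints}}\Big(\sum_{j=1}^{20}v_j-2\sum_{j=1}^{10}a_j\Big)^2,
\qquad R(\omega)=\sum_{i=1}^K(x^i)^\top W_iy^i .
\]
If $k$ of the $v_j$ and $k'$ of the $a_j$ equal $-1$, the constraint contributes $(k-2k')^2$. So $\pen$ is at least the number of violated constraints, and every seed extends to an assignment with $\pen=0$.

Expanding the squares gives $\pen=\mathrm{const}+\frac12\sum_{u<v}c_{uv}\omega_u\omega_v$ with integers $c_{uv}$. Let $\Gamma$ be the multigraph with $|c_{uv}|$ edges $e$ between $u$ and $v$, each with sign $\sigma_e=-\operatorname{sign}(c_{uv})$. It has bounded degree and no edges among the copies $\xi^i$. Let $\sat(\omega)$ count its edges with $\omega_u\omega_v=\sigma_e$. Then
\begin{equation}\label{eq:sat}
\sat(\omega)=S^*-\pen(\omega),\qquad\text{where }S^*=\max_\omega\sat(\omega)=O(N).
\end{equation}

\begin{lemma}\label{lem:gap}
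Let $g=K\beta N\sqrt d/4$. There is a constant $\zeta>0$ such that each of the following holds with probability $1-o(1)$.
\begin{enumerate}
\item Under $\PP_1$, some $\omega$ has $\pen(\omega)=0$ and $R(\omega)\ge2g$.
\item Under $\PP_0$, every $\omega$ has $R(\omega)\le KC_0N\sqrt d$, and every $\omega$ with $\pen(\omega)\le\zeta N$ has $R(\omega)\le g$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first claim, extend the planted seed. Given the supports, $R$ has mean $\theta\sum_i|F_i|$ and variance at most $2KdN=o(g^2)$. By Lemma~\ref{lem:typical} the mean is at least $3.6g$ with probability $1-o(1)$, and Chebyshev's inequality applies.

In the second claim, the first bound follows from $\|W_i\|\le C_0\sqrt d$. The copies $(\xi^1,\dots,\xi^K)$ are determined by the seed and the set of violated constraints. For small enough $\zeta$, there are at most $2^{N/(200K^7)}$ sets of at most $\zeta N$ constraints. So at most $2^{N/(100K^7)}$ tuples of copies occur with $\pen\le\zeta N$. For each tuple, given the supports, $R$ is a sum of at most $2KdN$ uniform signs. It exceeds $g$ with probability at most $e^{-g^2/(4KdN)}=e^{-N/(64K^7)}$. A union bound finishes the proof.
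\end{proof}

The next lemma turns a quadratic form into a clustering or cut instance.

\begin{lemma}\label{lem:anchor}
Let $A$ be a signed graph on $n_1$ nodes with $\sum_u|A_{uv}|\le H$ for all $v$.
\begin{enumerate}
\item Form $A^H$ by adding two anchor nodes. Join each anchor to every node of $A$ with weight $H$, and join the anchors with weight $-Hn_1$. Then $\corr(A^H)=Hn_1+\max Q_A$.
\item Form $A'$ by giving each node $v$ a twin $\bar v$, joined to $v$ with weight $H$. For $u<v$, replace $A_{uv}$ by the weight $|A_{uv}|$, placed on $uv$ if $A_{uv}<0$ and on $u\bar v$ otherwise. Then the maximum cut of $A'$ is $Hn_1+\frac12\|A\|_1+\frac12\max Q_A$.
\end{enumerate}
\end{lemma}

\begin{proof}
If the anchors share a cluster, making one of them a singleton saves cost $Hn_1$ and adds at most $Hn_1$. If a node is with neither anchor, moving it to one of them saves $H$ and adds at most $H$. So some optimal clustering has exactly two clusters, one per anchor. It is described by a sign vector $\omega$, and its correlation is $Hn_1+Q_A(\omega)$.

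In $A'$, moving $\bar v$ to the side opposite $v$ never decreases a cut. Once all twins are separated, the pair $u<v$ contributes $(|A_{uv}|+A_{uv}\omega_u\omega_v)/2$.
\end{proof}

\begin{definition}[Gap instance]
An \emph{$a$-gap instance} is a graph with integer weights and total weight at most $N^3$, determined by $W_1,\dots,W_K$ and public coins, with two properties.
\begin{itemize}
\item Each node is assigned in advance to a player who can compute all weights at that node.
\item For some number $v_0$, the optimum is at most $v_0$ under one of $\PP_0,\PP_1$ and at least $v_0+3a$ under the other, each with probability at least $0.99$.
\end{itemize}
\end{definition}

By the first property, the $K$ players can simulate any local protocol on a gap instance.

\begin{lemma}\label{lem:reduce}
On an $a$-gap instance drawn from $(\PP_0+\PP_1)/2$, every quiet protocol has error greater than $a$ with probability greater than $1/3$.
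\end{lemma}

\begin{proof}
If the output is a clustering or a cut, assign each pair to one player who knows its weight. Let each player announce its share of the objective. This adds $O(\log N)$ to the information cost, so Theorem~\ref{thm:planted} still applies. In all cases the transcript now determines a number $v$ whose distance from the optimum is the error. If the error is at most $a$ with probability $q$, then testing $v\le v_0+a$ identifies the distribution with probability at least $q-0.01$. By Theorem~\ref{thm:planted} this is at most $0.6$, so $q<2/3$.
\end{proof}

\begin{proposition}\label{prop:instance}
There are constants $c_1,C_1>0$ such that, for $d_0\le d\le p_0N$, both correlation clustering and Max-Cut have a $(c_1N\sqrt d)$-gap instance with at most $C_1N$ nodes and total weight at most $C_1dN$. Changing one entry of some $\tilde W_i$ from $0$ to $\pm1$ changes the instance by at most $3$ in $\ell_1$.
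\end{proposition}

\begin{proof}
Let $\lambda=\lceil KC_0\sqrt d/\zeta\rceil$, and define $A$ by
\[
Q_A(\omega)=\lambda\sum_{e=uv\in\Gamma}\sigma_e\omega_u\omega_v+R(\omega)=Q_0-2\lambda\,\pen(\omega)+R(\omega),
\]
where $Q_0$ is a fixed number by \eqref{eq:sat}. By Lemma~\ref{lem:gap}, with probability $1-o(1)$ we have $\max Q_A\ge Q_0+2g$ under $\PP_1$ and $\max Q_A\le Q_0+g$ under $\PP_0$. Apply Lemma~\ref{lem:anchor} with a fixed integer $H=O(d)$. Assign the nodes of $\xi^i$ and their twins to player $i$, and all other nodes to player $1$.

Up to a fixed number, the two optima are $\frac12\sum_i|F_i|\mp\frac12\max Q_A$. The sum $\sum_i|F_i|$ has the same law under $\PP_0$ and $\PP_1$. Resampling one entry of $\tilde W_i$ changes it with probability at most $2p$, and by at most $3$. By the Efron--Stein inequality its variance is $O(dN)=o(g^2)$. So both graphs are $(g/7)$-gap instances. The last claim holds because at most three entries of $W_i$ change, each between $0$ and $\pm1$.
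\end{proof}

We can now prove the formal versions of Theorems~\ref{inf:general} and~\ref{inf:comm}. Both hold for correlation clustering and for Max-Cut, and for either kind of output.

\begin{theorem}\label{thm:general}
There are constants $c,C>0$ such that the following holds for $n\ge C$, $0<\epsilon\le1$, $\delta\le c\epsilon$, $m\ge Cn/\epsilon$ and $0\le\gamma\le c$. If an $(\epsilon,\delta)$-DP local protocol is $(\gamma,\alpha)$-accurate on all $n$-node graphs of total weight at most $m$, then
\[
\alpha\ge c\min\Big\{\frac{n^{3/2}}\epsilon,\ \sqrt{\frac{mn}\epsilon},\ \frac n{\gamma\epsilon}\Big\}.
\]
Conversely, there is a one-round $(\epsilon,0)$-DP local protocol that is $(0,O(n^{3/2}/\epsilon))$-accurate on all graphs.
\end{theorem}

\begin{proof}
Take the instance $G$ of Proposition~\ref{prop:instance}, padded with isolated nodes, with
\[
N=\lfloor n/C_1\rfloor,\qquad d=\Big\lfloor\min\Big\{p_0N,\ \frac{\epsilon m}n,\ \Big(\frac{c_1}{2C_1\gamma}\Big)^2\Big\}\Big\rfloor,\qquad a=c_1N\sqrt d .
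\]
The hypotheses give $d\ge d_0$, $\|G/\epsilon\|_1\le m$ and $\gamma\|G\|_1\le a/2$. The players simulate the protocol on $G/\epsilon$. Changing one entry of $\tilde W_i$ from $0$ to $\pm1$ moves this graph along a chain of at most $\lceil3/(2\epsilon)\rceil\le2.5/\epsilon$ neighboring steps. By Fact~\ref{fact:group}, the transcripts are $(3,31\delta/\epsilon)$-close. So the simulation is quiet by Lemma~\ref{lem:quiet}. Lemma~\ref{lem:reduce} gives $a/2+\epsilon\alpha>a$, which is the lower bound.

For the upper bound, one endpoint of each pair publishes $w_{uv}+\Lap(4/\epsilon)$ and $|w_{uv}|+\Lap(4/\epsilon)$. The published vector has $\ell_1$ sensitivity $4$, so this is $(\epsilon,0)$-DP. By Lemma~\ref{lem:liu}, it determines $\|G\|_1$ and all the values $\corr(\C,G)$ within $O(n^{3/2}/\epsilon)$. These determine the cost of every clustering and the value of every cut. Optimize the estimates by exhaustive search.
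\end{proof}

\begin{theorem}\label{thm:comm}
There are constants $K,c,C$ such that the following holds for $C/\sqrt n\le\gamma\le c$. Let the edges of an $n$-node graph with integer weights and total weight $O(n/\gamma^2)$ be partitioned among $K$ players. Every $(\gamma,0)$-accurate protocol communicates $\Omega(n\gamma^{-2}\log(\gamma^2n))$ bits in the worst case. Consequently, every $(\gamma,0)$-accurate $k$-pass streaming algorithm uses $\Omega(n\gamma^{-2}\log(\gamma^2n)/k)$ bits of space.
\end{theorem}

\begin{proof}
Use Proposition~\ref{prop:instance} with $N=\lfloor n/C_1\rfloor$ and $d=\lfloor(c_1/(C_1\gamma))^2\rfloor$. Then $d_0\le d\le p_0N$ and $\gamma\|G\|_1\le c_1N\sqrt d$. Give each edge to a player who knows its weight. By Lemma~\ref{lem:reduce} the protocol is not quiet. Its information cost, and hence its length, is $\Omega(dN\ln(N/d))$. Finally, the players can simulate a pass over a stream by writing the memory state on the board $K$ times.
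\end{proof}

\section{Unweighted Graph}\label{sec:unweighted}

This section proves the formal version of Theorem~\ref{inf:complete}. Here privacy is required only on unweighted complete graphs.

\begin{theorem}\label{thm:complete}
There are constants $c,C>0$ such that the following holds for $\epsilon,\delta\le c$ and $C\le\Delta\le n$. Every $(\epsilon,\delta)$-DP local protocol that outputs a clustering $\C$ has
\[
\E\,\dis(\C,G)\ge\OPT(G)+cn\sqrt\Delta
\]
on some unweighted complete graph $G$ with $n$ nodes and maximum positive degree at most $\Delta$. Moreover, no $(\epsilon,\delta)$-DP local protocol, with either kind of output, is $(0,cn^{3/2})$-accurate on all unweighted complete graphs with $n$ nodes.
\end{theorem}

Take $d=\lfloor p_0N\rfloor$, so that $g=\Theta(N^{3/2})$. We first build an instance with bounded weights and then round it.

\subsection{Bounding the Weights}

\begin{lemma}\label{lem:bounded}
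For large $N$ there is a signed graph $A$ on $n_1=\Theta(N)$ nodes with weights in $[-1,1]$ and the following properties. The weights between $x^i$ and $y^i$ are a fixed multiple of $W_i$, and all other weights are fixed. For a fixed number $Q_1$, with probability $1-o(1)$, we have $\max Q_A\le Q_1$ under $\PP_0$ and $\max Q_A\ge Q_1+\Omega(N^{3/2})$ under $\PP_1$.
\end{lemma}

\begin{proof}
Let $h$ be a large integer constant and $N\ge h^4$. Until we fix $h$, the implied constants do not depend on it. Choose uniform signs $\rho_{je}$ for $j\le h^4N$ and $e\in\Gamma$, and put
\[
Y_j(\omega)=\sum_{e=uv\in\Gamma}\rho_{je}(\omega_u+\sigma_e\omega_v).
\]
For fixed $\omega$, this is twice a sum of $\sat(\omega)$ uniform signs, so $\E|Y_j|=\sqrt{8\,\sat(\omega)/\pi}+O(1)$. The sum $\sum_j|Y_j|$ depends on $O(h^4N^2)$ signs, and each changes it by at most $4$. By McDiarmid's inequality and a union bound over $2^{O(N)}$ assignments, we can fix the signs so that
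\begin{equation}\label{eq:embed}
\sum_j|Y_j(\omega)|=h^4N\sqrt{8\,\sat(\omega)/\pi}+O(h^2N^{3/2})\qquad\text{for all }\omega .
\end{equation}

Add a sign variable $b_j$ for each $j$, and consider the quadratic form $\sum_jb_jY_j(\omega)+h^3R(\omega)$. Its maximum over the $b_j$ is $\sum_j|Y_j(\omega)|+h^3R(\omega)$. Let $\Phi=h^4N\sqrt{8S^*/\pi}$. By \eqref{eq:sat}, \eqref{eq:embed} and Lemma~\ref{lem:gap}, the following hold with probability $1-o(1)$.
\begin{itemize}
\item Under $\PP_1$, some assignment has value at least $\Phi+2h^3g-O(h^2N^{3/2})$.
\item Under $\PP_0$, assignments with $\pen\le\zeta N$ have value at most $\Phi+h^3g+O(h^2N^{3/2})$.
\item Under $\PP_0$, assignments with $\pen>\zeta N$ have value at most $\Phi-\Omega(h^4N^{3/2})+O(h^3N^{3/2})$. Here we use $\sqrt{S^*}-\sqrt{\sat}\ge\pen/(2\sqrt{S^*})=\Omega(\sqrt N)$.
\end{itemize}
For large enough $h$, the two cases are separated by $h^3g/2$. Fix such an $h$. Since $\Gamma$ has bounded degree, the coefficients of the form are bounded by a constant. Dividing by this constant gives $A$.
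\end{proof}

\subsection{Rounding to Signs}

\begin{lemma}\label{lem:round}
There is a constant $T$ such that, for large $N$, correlation clustering has an $\Omega(N^{3/2})$-gap instance that is an unweighted complete graph on $\Theta(N)$ nodes. For every value of the public coins, changing one entry of some $\tilde W_i$ flips at most $3T^2$ signs.
\end{lemma}

\begin{proof}
Take $A$ from Lemma~\ref{lem:bounded}, and form $A^H$ with $H=n_1$. Replace each node $v$ by $T_v$ copies, where $T_v=T$ for the nodes of $A$ and $T_v=Tn_1$ for the anchors. Join copies of distinct nodes $u,v$ with weight $T^2A^H_{uv}/(T_uT_v)$, and copies of the same node with weight $0$. The resulting graph $\bar G$ has $3Tn_1$ nodes and weights in $[-1,1]$.

We claim that $\corr(\bar G)=T^2\corr(A^H)$. Keeping the copies of each node together proves one inequality. For the other, take any clustering $\C$ of $\bar G$ and keep one independent uniformly random copy of each node. This gives a clustering of $A^H$ with expected correlation $\corr(\C,\bar G)/T^2$. By Lemmas~\ref{lem:anchor} and~\ref{lem:bounded}, $\corr(\bar G)$ therefore separates $\PP_0$ from $\PP_1$ by $\Omega(T^2N^{3/2})$.

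For each pair $e$, draw an independent public uniform number $U_e\in[-1,1]$. Let $G$ give $e$ the sign $+1$ if $U_e\le\bar G_e$, and $-1$ otherwise. Given $\bar G$, the weights of $G-\bar G$ are independent, have mean zero and lie in $[-2,2]$. By Lemma~\ref{lem:liu}, with probability $1-o(1)$,
\[
|\corr(G)-\corr(\bar G)|=O(T^{3/2}N^{3/2}).
\]
For a large constant $T$, the separation survives. Since $\|G\|_1$ is fixed, \eqref{eq:dis} turns it into a separation of $\OPT(G)$.

Assign the copies of the nodes of $\xi^i$ to player $i$, and the rest to player $1$. One entry of $\tilde W_i$ affects at most three entries of $W_i$, and each of these affects $T^2$ pairs.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
Choose $N=\Theta(\Delta)$ so that the instance of Lemma~\ref{lem:round} has at most $\Delta$ nodes. Its gap is $a=\Omega(\Delta^{3/2})$. Suppose $\epsilon\le T^{-2}$ and $\delta\le\delta_0/(3e^3T^2)$. By Fact~\ref{fact:group} and Lemma~\ref{lem:quiet}, the simulation of any $(\epsilon,\delta)$-DP local protocol on this instance is quiet. By Lemma~\ref{lem:reduce}, its error exceeds $a$ with probability greater than $1/3$.

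Build $G$ from $\lfloor n/\Delta\rfloor$ disjoint blocks, each an independent instance drawn from $(\PP_0+\PP_1)/2$. Add nodes to reach $n$, and make all remaining pairs negative. All positive degrees are less than $\Delta$, and $\OPT(G)$ is the sum of the optima of the blocks. The cost of a clustering is at least the sum of the costs of its restrictions to the blocks. So its error is at least the sum of the errors on the blocks.

Fix all blocks but one. The nodes outside this block now have fixed inputs, so any player can simulate them. Restricting the output gives an $(\epsilon,\delta)$-DP local protocol for the block, whose expected error is at least $a/3$. Summing over the blocks gives expected error $\Omega(n\sqrt\Delta)$, and some fixed graph attains this average. For the last claim take $\Delta=n$, so that there is a single block, and apply Lemma~\ref{lem:reduce} directly.
\end{proof}

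\appendix
\section{More Preliminaries}\label{sec:more}

\begin{fact}[Rectangle property]\label{fact:rect}
The likelihood of a transcript is a product of one function of each player's input. Hence independent inputs remain independent given the transcript.
\end{fact}

\begin{fact}[Group privacy]\label{fact:group}
If two graphs are joined by $k$ neighboring steps, then the outputs of an $(\epsilon,\delta)$-DP map on them are $(k\epsilon,ke^{k\epsilon}\delta)$-close.
\end{fact}

\begin{fact}[{Hypercontractivity, \cite[Chapter 9]{od14}}]\label{fact:hyper}
If $f$ is a real polynomial of degree at most $k$ on the uniform cube and $q\ge2$, then $\|f\|_q\le(q-1)^{k/2}\|f\|_2$.
\end{fact}

\begin{fact}[{Herbst's bound, \cite[Section 5.2]{blm13}}]\label{fact:herbst}
Let $f$ be a real function on the uniform cube, and let $x^{(a)}$ be $x$ with coordinate $a$ flipped. If $\sum_a(f(x)-f(x^{(a)}))^2\le v$ for all $x$, then $\E e^f\le e^{\E f+v/4}$.
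\end{fact}

\begin{theorem}[{\cite[Theorem 1.1]{llv17}}]\label{thm:llv}
Let $M$ be the adjacency matrix of a random graph on $n$ nodes with independent edges of probabilities $p_{uv}$, and let $d=n\max p_{uv}$. With probability at least $1-1/n$, the following holds. Choose any set of at most $10n/d$ nodes and delete any edges incident to it. If the remaining graph has adjacency matrix $M'$ and maximum degree $d'$, then $\|M'-\E M\|=O(\sqrt d+\sqrt{d'})$.
\end{theorem}

\section{Omitted Proofs}\label{sec:omitted}

\subsection{Proof of Lemma~\ref{lem:typical}}

Call a row or column of $\tilde W$ \emph{heavy} if it has more than $2d$ nonzero entries. By the Chernoff bound, each is heavy with probability at most $e^{-d/3}$. A nonzero entry is dropped only if its row or column has at least $2d$ other nonzero entries, which has probability at most $2e^{-d/3}$. By the inequalities of Markov and Chebyshev, with probability $1-o(1)$ there are at most $20N/d$ heavy rows and columns, at most $0.05dN$ dropped entries, and at least $0.95dN$ nonzero entries in $\tilde W$. In particular $|F|\ge0.9dN$.

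The positive entries of $\tilde W$ form a bipartite random graph on $2N$ nodes with edge probability $p/2$, and so do the negative entries. Passing to $W$ deletes only edges at heavy nodes, and it leaves maximum degree at most $2d$. Apply Theorem~\ref{thm:llv} to both graphs. Their expected adjacency matrices are equal, so the triangle inequality gives $\|W\|=O(\sqrt d)$.\qed

\subsection{Proof of Lemma~\ref{lem:code}}

Let $r_0=\lfloor N/(400K^7)\rfloor$. For each of the $2N$ outputs, choose $19$ independent uniform indices in $[r_0]$. The product of a set of outputs has mean zero unless every index occurs in it an even number of times. Call such a set \emph{dependent}. It suffices to exclude nonempty dependent sets of size at most $40\beta^2N=40K^{-8}N$.

The $19k$ indices of a dependent set of size $k$ can be split into equal pairs. A union bound over pairings shows that this has probability at most $(19k/r_0)^{19k/2}$. So the expected number of dependent sets of size $k$ is at most
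\[
\Big[\frac{2eN}{k}\Big(\frac{19k}{r_0}\Big)^{19/2}\Big]^k .
\]
The bracket increases with $k$, and at $k=40K^{-8}N$ it is at most an absolute constant times $K^{8-19/2}$. For large $K$ it is below $1/3$. The expected number of dependent sets in this range is then below $1/2$, so some choice has none.

It remains to bound the number of uses of each input. Let $u=\lceil38N/r_0\rceil$. Replace an input that is used $k$ times by $\lceil k/u\rceil$ separate inputs, each used at most $u$ times. There are now at most $r_0+38N/u\le2r_0$ inputs. A set that is dependent after this splitting was dependent before it, so the outputs remain $\lfloor40\beta^2N\rfloor$-wise uniform.\qed

\end{document}
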